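# The Goh condition under Schwarzkopf's covering hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** For optimal control problems with mixed constraints and convex velocity sets, Schwarzkopf's covering hypothesis can replace the rank condition in the multiplier rule. We ask whether it can also do so in Goh's necessary condition for singular extremals. The data are assumed Lipschitz in the state and differentiable along the minimizer, and transversality is expressed through a Boltyanskii cone. The answer is yes for one scalar constraint, and more generally when the rank defect is at most one. A single summable multiplier then satisfies the adjoint equation, the Weierstrass condition, and the Goh condition on the two-sided directions compatible with the constraint. The answer is no for two constraints, even with bilinear data. In general, the matter is decided by a property of a certain bilinear map, which we call flexibility. It implies the Goh condition, and every map that lacks it occurs in a counterexample. A generic map is flexible when the number of singular directions exceeds the rank defect by at least two.

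**Key words.** optimal control, mixed constraints, covering, singular extremals, Goh condition

**AMS subject classifications.** 49K15, 49K21

## 1. Introduction

Multiplier rules for a mixed constraint $\theta_t(x,u)=0$ usually require a rank hypothesis or a constraint qualification [8]. Schwarzkopf [17] found that, for relaxed problems, it is enough that the values of $\theta$ cover a ball along the optimal arc. His theorem was developed in [10], and was corrected and extended by Clarke, Ledyaev and de Pinho [9].

When an optimal relaxed control mixes several ordinary ones, the Weierstrass condition does not distinguish between them. The first further test is Goh's condition [13], which asks that the costate annihilate the Lie brackets of the singular directions. Versions are known for control constraints [4, 12], partially affine systems [3] and Lipschitz vector fields [2]. The work of Dmitruk [11] and Milyutin [16] shows that the condition survives when the multipliers are not unique but form a finite-dimensional set; see [4, Theorem 4.6]. Under covering, however, the multiplier of the mixed constraint may be undetermined at every instant. It can then oscillate as fast as the variations used to prove the condition. We know of no earlier study of whether Goh's condition remains necessary in this situation.

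This article answers that question for data that are differentiable along the minimizer. We attach to the minimizer a rank defect $d(t)$, a space $V_t$ of singular directions, and a bilinear map $\Theta_t$ on $V_t$ with values in a space of dimension $d(t)$. Theorem 3.1 gives the Goh condition on $V_t$ wherever $\Theta_t$ is *flexible*, with the same multiplier that appears in the adjoint equation. Theorem 3.3 shows that no weaker assumption on $\Theta_t$ will do. Flexibility is automatic when $d(t)\le1$, and may fail when $d(t)=2$.

A similar threshold is known in nonlinear programming, where Yuan's lemma [18] yields a single second-order multiplier in certain problems whose multipliers form a segment [5]. The mechanism here is different: one can sweep out area while keeping one quadratic form constant, but in general not two. Producing brackets by fast oscillation is a classical technique [15], and choosing the oscillation to respect a pointwise constraint is in the spirit of convex integration [14]. The controls used to restore the constraint are taken from [9].

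An *arc* is an absolutely continuous function, and $B(x,r)$ is a closed Euclidean ball. We write $s^\pm=\max(\pm s,0)$, and $T^\circ$ for the polar of a cone $T$.

## 2. Preliminaries

Let $V,W$ be finite-dimensional Euclidean spaces. We identify a bilinear map $\Theta:V\times V\to W$ with a linear map on $V\otimes V$. The tensors $v\wedge w:=v\otimes w-w\otimes v$ span the space $\Lambda^2V$.

A *loop* is an arc $\gamma:[0,1]\to V$ with $\gamma(0)=\gamma(1)=0$. Its *area* is
$$\mathcal A(\gamma):=\int_0^1\gamma\otimes\gamma'\,ds\in\Lambda^2V.$$
For $\Omega\in\Lambda^2V$ we set
$$\mathcal E(\gamma,\Omega):=|\mathcal A(\gamma)-\Omega|+\int_0^1|\Theta(\gamma,\gamma')-\Theta\Omega|\,ds,\qquad \mathcal E(\Omega):=\inf_{\gamma}\mathcal E(\gamma,\Omega).$$

**Definition.** The tensor $\Omega$ is *attainable* if $\mathcal E(\Omega)=0$. The map $\Theta$ is *flexible* if every $\Omega\in\Lambda^2V$ is attainable.

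Thus flexibility means that any area can be approximately swept out while $\Theta(\gamma,\gamma')$ stays nearly constant. It does not depend on the choice of norms.

Call $\int|\Theta(\gamma,\gamma')|$ the *cost* of a piece of curve. Cost and area are unchanged by increasing reparametrizations. Suppose that a loop of area $\mathcal A$ consists of an arc $\gamma_0$ defined on $[0,1]$ and of further pieces of total cost $c$. Run these pieces in time $h$, run $\gamma_0$ in time $1-h$, and let $h\downarrow0$. This gives
$$\mathcal E(\Omega)\le|\mathcal A-\Omega|+\int_0^1|\Theta(\gamma_0,\gamma_0')-\Theta\Omega|\,ds+c.\tag{2.1}$$
The estimate also holds for closed curves that miss the origin. Indeed, a closed curve $\gamma$, extended periodically, can be replaced by $k^{-1/2}\gamma(ks)$ without changing $\mathcal E(\gamma,\Omega)$. A segment traversed in both directions joins the new curve to the origin at cost $O(1/k)$.

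**Lemma 2.1.**

(a) *Real multiples of an attainable tensor are attainable.*

(b) *If $\Theta\Omega_0=0$, then $\mathcal E(\Omega+\Omega_0)\le\mathcal E(\Omega)+\mathcal E(\Omega_0)$.*

(c) *Let $\Omega_\sigma$ be attainable and depend continuously on $\sigma$ in a compact metric space, and let $\eta>0$. Then there are loops $\gamma_\sigma$, piecewise affine on a common partition and continuous in $\sigma$, with $\mathcal E(\gamma_\sigma,\Omega_\sigma)<\eta$.*

(d) *The flexible maps form a Borel set.*

*Proof.* Scaling and time reversal give (a), and (2.1) gives (b).

For (c), choose loops $\gamma_1,\dots,\gamma_k$ and a partition of unity $(\phi_i)$ such that $\mathcal E(\gamma_i,\Omega_\sigma)<\eta$ whenever $\phi_i(\sigma)>0$. Concatenate the curves $\phi_i(\sigma)^{1/2}\gamma_i(s/\phi_i(\sigma))$, the $i$th on an interval of length $\phi_i(\sigma)$. The resulting loop satisfies
$$\mathcal E(\gamma_\sigma,\Omega_\sigma)\le\sum_i\phi_i(\sigma)\,\mathcal E(\gamma_i,\Omega_\sigma)<\eta.$$
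It depends continuously on $\sigma$ in $W^{1,1}$, since the $i$th piece has length $O(\phi_i^{1/2})$. Now $\mathcal E$ is continuous on $W^{1,1}$, and piecewise affine interpolation converges uniformly on compact subsets of that space. A fine interpolation therefore proves (c).

For (d), it suffices to test countably many $\Omega$, and each condition $\mathcal E(\Omega)<1/k$ is open in $\Theta$. □

**Proposition 2.2.** *If $\dim W\le1$, every bilinear map $\Theta:V\times V\to W$ is flexible.*

*Proof.* We may take $W=\mathbb R$. We first show that $v\wedge w$ is attainable for independent $v,w$. In the plane with basis $v,w$,
$$\Theta(y,y')=\langle Sy,y'\rangle+\tfrac12\det(y,y')\,\Theta(v\wedge w)$$
for a symmetric matrix $S$. Let $\tilde S=S$ if $S\ne0$, and let $\tilde S$ be the identity otherwise. Choose $y_0$ with $q:=\langle\tilde Sy_0,y_0\rangle\neq0$. With $\mathcal R$ the rotation through $\pi/2$, and $k>0$, solve on $[0,1]$
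$$\gamma_0'=(2k/q)\,\mathcal R\tilde S\gamma_0,\qquad\gamma_0(0)=y_0/\sqrt k.$$
Then $\langle\tilde S\gamma_0,\gamma_0\rangle\equiv q/k$ and $\det(\gamma_0,\gamma_0')\equiv2$. Hence $\Theta(\gamma_0,\gamma_0')\equiv\Theta(v\wedge w)$. Join the two ends of $\gamma_0$ to the origin by segments. The resulting loop has area $v\wedge w$, and each segment, however long, has cost at most $|q|/(2k)$. By (2.1), $v\wedge w$ is attainable.

By Lemma 2.1, the attainable tensors annihilated by $\Theta$ form a subspace $Z$. Put $\omega(v,w)=\Theta(v\wedge w)$. If $\omega=0$, then $Z=\Lambda^2V$.

Otherwise choose $v_1,v_2$ with $\omega(v_1,v_2)=1$, and let $V'$ be the $\omega$-orthogonal complement of their span. For $w,w'\in V'$ and $c=\omega(w,w')$, the subspace $Z$ contains $v_i\wedge w$, $v_i\wedge w'$ and $(w+v_1)\wedge(w'-cv_2)$. It therefore contains $w\wedge w'-c\,v_1\wedge v_2$. Thus $\Lambda^2V=Z+\mathbb R\,v_1\wedge v_2$, and Lemma 2.1(a),(b) completes the proof. □

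**Proposition 2.3.** *If $\dim V\ge\dim W+2$, the flexible maps contain an open dense subset of the space of bilinear maps $V\times V\to W$.*

*Proof.* Composing $\Theta$ with a linear surjection preserves flexibility, and it carries open dense sets of bilinear maps to open dense sets. We may therefore take $W=\mathbb R^d$ and $V=\mathbb R^{d+2}$, with coordinates $z=(y,x_0,\dots,x_d)$.

Lift curves $z(\cdot)$ to $V\times\Lambda^2V$ by the equation $\Omega'=\frac12z\wedge z'$. Along a lift, the function
$$F(z,\Omega):=\Theta\Omega+\tfrac12\Theta(z,z)$$
has derivative $\Theta(z,z')$. Consider the following conditions at a point $\bar z$:

1. $\Theta(\bar z,\cdot)$ is bijective on the $(x_1,\dots,x_d)$-subspace.
2. $\Theta$ maps $\Lambda^2V$ onto $W$.
3. The lift of the rank-two distribution $\Theta(z,z')=0$ spans, together with its iterated brackets, a subspace of codimension $d$ at $(\bar z,0)$.

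These conditions imply flexibility. The level set $\Sigma$ of $F$ through $(\bar z,0)$ is a manifold of codimension $d$. By the Chow–Rashevskii theorem [1, Chapter 5], every point of $\Sigma$ near $(\bar z,0)$ is joined to it by the lift of a curve of zero cost. For small $\Omega$, solve $\Theta(z,z')=\Theta\Omega$ on $[0,1]$, starting at $\bar z$ and keeping $y,x_0$ constant. The lift that starts at $(\bar z,-\Omega)$ ends on $\Sigma$ near $(\bar z,0)$. Joining it to that point gives a closed curve of area $\Omega$. By (2.1), $\Omega$ is attainable, and Lemma 2.1(a) removes the smallness restriction.

For fixed $\bar z$, each condition asks that some minor, rational in the coefficients of $\Theta$, be nonzero. It thus suffices to exhibit one pair $(\Theta,\bar z)$ satisfying them. Take
$$\Theta_i(z,z')=(y-ix_0)\,x_i'-x_0x_0',\qquad i=1,\dots,d.$$
Condition 2 is clear. Condition 1 holds when $x_0\ne0$ and $w:=y/x_0\notin\{1,\dots,d\}$.

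Use $w$ as a coordinate in place of $y$. Replace the $(y,x_i)$-component of $\Omega$ by its sum $q_i$ with $\frac12yx_i$, so that $q_i'=yx_i'$. Let $X_i$ be the lift of $\partial_{x_i}$ to the variables $x_j$ and the $(x_j,x_k)$-components of $\Omega$. The lifted distribution is spanned by $\partial_w$ and
$$w\,x_0\partial_{q_0}+Z_0+\sum_{i=1}^d\frac{Z_i}{w-i},$$
where
$$Z_0=X_0+x_0\sum_{i=1}^d\partial_{q_i},\qquad Z_i=X_i+ix_0\partial_{q_i}\quad(i\ge1).$$
The functions $w,\,1,\,1/(w-i)$ are linearly independent, so we can choose $\bar z$ where their Wronskian is nonzero. Repeated bracketing with $\partial_w$ then isolates $x_0\partial_{q_0},Z_0,\dots,Z_d$. These fields, $\partial_w$ and the $[Z_i,Z_j]$ span the tangent space modulo $\partial_{q_1},\dots,\partial_{q_d}$. This gives condition 3. □

We shall also use the following result of Bárány and Grinberg [6].

**Lemma 2.4.** *For any vectors $v_1,\dots,v_k\in\mathbb R^D$ there are signs $\nu_i=\pm1$ such that $\big|\sum_{i\le j}\nu_iv_i\big|\le2D\max_i|v_i|$ for all $j\le k$.*

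## 3. The main theorem

We study the problem
$$(Q)\qquad\begin{cases}\text{minimize }\ \ell(x(0),x(1))\ \text{ subject to}\\ x'(t)=f_t(x(t),u(t)),\quad\theta_t(x(t),u(t))=0,\quad u(t)\in U_t\quad\text{a.e. in }[0,1],\\ (x(0),x(1))\in E,\end{cases}$$
where $x\in\mathbb R^n$, $U_t\subset\mathbb R^m$, and $\theta$ has values in $\mathbb R^\kappa$. We write $g=(f,\theta)$ and $\partial x=(x(0),x(1))$. The components of a vector $k\in\mathbb R^n\times\mathbb R^\kappa$ are denoted $k^f,k^\theta$.

Let $(x_*,u_*)$ be an admissible process. We suppose that, for some $\epsilon_0>0$, it is optimal among the admissible processes with $\|x-x_*\|_\infty\le\epsilon_0$ and $\|x'-x_*'\|_1\le\epsilon_0$.

**Hypotheses for Theorem 3.1.**

**[H1]** The cost $\ell$ is differentiable at $\partial x_*$, and $T$ is a Boltyanskii cone to $E$ there. That is, $T$ is a convex cone, and some continuous map $\chi$ from a neighborhood of $0$ in $T$ to $E$ satisfies $\chi(v)=\partial x_*+v+o(|v|)$.

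**[H2]** The graph of $U$, and the map $(t,u)\mapsto g_t(x,u)$ for each $x$, are Lebesgue $\times$ Borel measurable.

**[H3]** For almost every $t$ and all $u\in U_t$, the maps $f_t(\cdot,u)$ and $\theta_t(\cdot,u)$ are Lipschitz on $B(x_*(t),\epsilon_0)$, with constants $k^f(t)$ and $k^\theta$, where $k^f$ is summable.

**[H4]** For almost every $t$ and all $u\in U_t$, the map $g_t(\cdot,u)$ is differentiable at $x_*(t)$.

**[H5]** For some $\delta>0$ and some summable function $r$,
$$\{\theta_t(x_*(t),u):u\in U_t,\ |f_t(x_*(t),u)|\le r(t)\}\supset B(0,\delta)\quad\text{a.e.}$$

**[H6]** For almost every $t$, the set $g_t(x,U_t)$ is convex for all $x\in B(x_*(t),\epsilon_0)$.

The covering and convexity hypotheses are those of [9]. Unlike that paper, we require $f$ and $\ell$ to be differentiable along the minimizer, and we use $T^\circ$ in place of the limiting normal cone. For a closed convex set or a $C^1$ manifold $E$, one may take $T$ to be the tangent cone, and the two normal cones then agree. A constraint $\theta\in\Phi_t$, with $\Phi_t$ measurable, closed and convex, reduces to ours by writing $\theta-\phi=0$ with a new control $\phi\in\Phi_t$.

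**The rank defect.** Let $C_t$ be the tangent cone to the convex set $g_t(x_*(t),U_t)$ at $g_t(x_*(t),u_*(t))$. Put
$$R_t:=\{k^\theta:k\in C_t\cap(-C_t)\},\qquad d(t):=\kappa-\dim R_t,$$
and let $\pi_t$ be the orthogonal projection onto $R_t^\perp$. If $u_*(t)$ is interior to $U_t$ and $g$ is differentiable in $u$, then $d(t)\le\kappa-\operatorname{rank}D_u\theta$. The classical rank condition thus gives $d(t)=0$, whereas covering allows $d(t)=\kappa$.

**The singular directions.** Consider the jets
$$j_t(u):=(f_t,\theta_t,D_xf_t,D_x\theta_t)(x_*(t),u).$$
We write $z=(a,b,A,B)$ for an element of the jet space, and $A_*(t),B_*(t)$ for the last two components of $j_t(u_*(t))$. Let $J_t$ be the convex cone generated by the differences $j_t(u)-j_t(u_*(t))$, $u\in U_t$; no closure is taken. Define
$$V_t:=\{z\in J_t\cap(-J_t):\ b=0,\ B_*(t)a\in R_t\}$$
and the bilinear map
$$\Theta_t:V_t\times V_t\to R_t^\perp,\qquad\Theta_t(z_1,z_2):=\pi_tB_2a_1.$$

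For example, let $g=g^0+\sum u_ig^i$ be affine in the control. Then $J_t\cap(-J_t)$ contains the jet of $\sum v_ig^i$ whenever $u_*(t)\pm v\in U_t$. For two such directions, $A_2a_1-A_1a_2$ is the Lie bracket of the corresponding vector fields.

**Theorem 3.1.** *Under [H1]–[H6] there are an arc $p$, a number $\lambda_0\ge0$ and a summable function $\lambda:[0,1]\to\mathbb R^\kappa$ that satisfy the nontriviality and transversality conditions*
$$\lambda_0+\|p\|_\infty=1,\qquad(p(0),-p(1))\in\lambda_0\nabla\ell(\partial x_*)+T^\circ,$$
*the adjoint equation*
$$-p'=A_*^{\mathsf T}p-B_*^{\mathsf T}\lambda\quad\text{a.e.},$$
*and, for almost every $t$, the extended Weierstrass condition*
$$\big\langle(p(t),-\lambda(t)),\ g_t(x_*(t),u)-g_t(x_*(t),u_*(t))\big\rangle\le0\qquad\forall u\in U_t.$$
*In addition, at almost every $t$ for which $\Theta_t$ is flexible, they satisfy the **Goh condition***
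$$\langle p(t),A_2a_1-A_1a_2\rangle=\langle\lambda(t),B_2a_1-B_1a_2\rangle\qquad\forall z_1,z_2\in V_t.\tag{3.1}$$
*In particular, (3.1) holds at almost every $t$ with $d(t)\le1$, and hence almost everywhere if $\kappa=1$.*

*Proof.* The last assertion follows from Proposition 2.2. For the rest, we add the brackets to the linearized system, realize the solutions of the enlarged system by trajectories, and separate.

*Normalization.* Replace $x$ by $x-x_*(t)$. Then change time, at a rate $w(t)$ proportional to $1+r+k^f+|x_*'|$ and of integral one. The new dynamics are $(f-x_*')/w$, and a new multiplier $\tilde\lambda$ corresponds to $\lambda=w\tilde\lambda$. The hypotheses, the conclusions and flexibility are all invariant under these changes.

We may therefore assume that $x_*=0$, that $g_t(0,u_*(t))=0$, and that every $g_t(\cdot,u)$ is Lipschitz with one constant $K$. By [H5] and measurable selection, there are controls $u^{\pm i}$, $i=1,\dots,\kappa$, with
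$$\theta_t(0,u^{\pm i}(t))=\pm\delta e_i,\qquad|g_t(0,u^{\pm i}(t))|\le K,$$
after increasing $K$ if necessary. Write $g_t^*(x)=g_t(x,u_*(t))$ and $M_*(t)=Dg_t^*(0)$. For $\zeta\in\mathbb R^\kappa$ put
$$H_t(x,\zeta):=\sum_{i,\pm}\zeta_i^\pm\,\big[g_t(x,u^{\pm i}(t))-g_t^*(x)\big].$$
Then $H_t(0,\zeta)\in C_t$ and $H_t^\theta(0,\zeta)=\delta\zeta$.

*Measurable choices.* By a *variation* we mean a finite sum
$$h_t(x)=\sum_ic_i(t)\,[g_t(x,u_i(t))-g_t^*(x)],$$
where the $u_i$ are measurable controls, the $c_i\ge0$ are bounded and measurable, and $h_t(0)$ is bounded. Its *weight* is $\sup_t\sum_ic_i(t)$. If the weight is at most one, then $g_t^*(x)+h_t(x)\in g_t(x,U_t)$ by [H6].

By Carathéodory's theorem, every element of $J_t$ is a combination of $N$ generators, where $N$ is the dimension of the jet space. The measurable projection theorem [7, Chapter III] then shows that $J_t\cap(-J_t)$ and $C_t$ are measurable multifunctions. Hence so are $R_t$ and $V_t$. Measurable selection followed by truncation shows that the functions $t\mapsto h_t(0)$ are $L^1$-dense among the summable selections of $C_t$.

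Choose linear maps $P_t$ of $\mathbb R^n\times\mathbb R^\kappa$, measurable in $t$, such that
$$P_tk-k\in C_t\cap(-C_t),\qquad(P_tk)^\theta=\pi_tk^\theta.$$
For instance, subtract from $k$ the element of $C_t\cap(-C_t)$ of least norm whose $\theta$-component is $k^\theta-\pi_tk^\theta$.

Choose measurable $z_1(t),\dots,z_N(t)$ such that the first $N(t):=\dim V_t$ form a basis of $V_t$ and the others vanish. Write $z_i=(a_i,0,A_i,B_i)$, and let $M_i$ be the map $x\mapsto(A_ix,B_ix)$. For $y,\tilde y\in\mathbb R^N$ set
$$a_ty=\sum_iy_ia_i(t),\qquad M_t(y)=\sum_iy_iM_i(t),\qquad\Gamma_t(y\otimes\tilde y)=M_t(\tilde y)\,a_ty.$$
Multiply the $z_i$ by a small positive measurable factor and use measurable selection once more. We can then assume that $\pm z_i$ is the jet at $x=0$ of a variation $h^{\pm i}$, that $\|P_t\Gamma_t\|\le1$, and that $P_tM_*a_t$ is bounded. In these coordinates,
$$(P_t\Gamma_t)^\theta=\Theta_t,\qquad(P_tM_*a_t)^\theta=0.\tag{3.2}$$
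The set $I$ of times at which $\Theta_t$ is flexible is measurable, by Lemma 2.1(d).

*The enlarged linear system.* Let $\mathcal C$ be the convex cone of functions
$$k(t)=c(t)+\Gamma_t\Omega(t),$$
where $c$ is a summable selection of $C_t$, and $\Omega(t)\in\Lambda^2\mathbb R^{N(t)}$ is bounded, measurable and zero outside $I$. Consider the system
$$(\xi',0)=M_*\xi+k,\qquad k\in\mathcal C.\tag{3.3}$$
The next lemma is proved after the theorem.

**Lemma 3.2.** *Let $\xi_0,\dots,\xi_{2n}$ solve (3.3), and put $\xi_\sigma=\sum\sigma_i\xi_i$ for $\sigma$ in the unit simplex. Let $\eta>0$. For arbitrarily small $\epsilon>0$ there are arcs $x_\sigma$, continuous in $\sigma$ for the uniform norm, such that*
$$(x_\sigma',0)\in g_t(x_\sigma,U_t)\ \text{ a.e.},\qquad|x_\sigma'|\le2\eta\ \text{ a.e.},\qquad|\partial x_\sigma-\epsilon\,\partial\xi_\sigma|\le C_0\eta\epsilon.$$
*The constant $C_0$ depends only on $K,\delta,\kappa$.*

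*Separation.* Consider the convex cone
$$\big\{(\langle\nabla\ell(0),v\rangle+s,\ \partial\xi-v):\ s\ge0,\ v\in T,\ \xi\text{ solves (3.3)}\big\}\subset\mathbb R^{1+2n}.$$
Suppose that it is the whole space. Then there are $\xi_i$ and $v_i$, $i=0,\dots,2n$, with $\langle\nabla\ell(0),v_i\rangle\le-1$, such that the points $\partial\xi_i-v_i$ are the vertices of a simplex containing the unit ball. Put $v_\sigma=\sum\sigma_iv_i$, and apply Lemma 3.2 with $\eta$ and $\epsilon$ small. The continuous map
$$\sigma\mapsto\epsilon^{-1}[\partial x_\sigma-\chi(\epsilon v_\sigma)]$$
differs from $\sigma\mapsto\partial\xi_\sigma-v_\sigma$ by at most one. By Brouwer's theorem it has a zero. By measurable selection, the corresponding $x_\sigma$ is the state of an admissible process. It lies in the neighborhood where $x_*$ is optimal, and its cost is at most $\ell(0)-\epsilon+o(\epsilon)$. This is a contradiction.

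Some $(\lambda_0,q)\ne0$ is therefore nonnegative on the cone. Thus $\lambda_0\ge0$, $q\in\lambda_0\nabla\ell(0)+T^\circ$, and
$$\langle q,\partial\xi\rangle\ge0\quad\text{for every solution of (3.3).}\tag{3.4}$$

*The multipliers.* Now let $k\in\mathcal C$ and $\xi(0)$ be arbitrary. Solve $\xi'=A_*\xi+k^f$, and put $\beta=B_*\xi+k^\theta$. Define $\hat\xi$ by
$$\hat\xi'=A_*\hat\xi+H_t^f(0,\zeta),\qquad\zeta=-(\beta+B_*\hat\xi)/\delta,\qquad\hat\xi(0)=0.$$
Then $\xi+\hat\xi$ solves (3.3), with $k+H_t(0,\zeta)$ in place of $k$. Gronwall's lemma bounds $\|\hat\xi\|_\infty$ by a constant times $\|\beta\|_1$. So (3.4) gives, for a constant $C$,
$$\langle q,\partial\xi\rangle+C\|\beta\|_1\ge0.$$

Consequently the function
$$y\mapsto\inf_{k,\,\xi(0)}\{\langle q,\partial\xi\rangle+C\|\beta-y\|_1\}$$
is finite and sublinear on $L^1$, and is at most $C\|y\|_1$. By the Hahn–Banach theorem it has a linear minorant $-\lambda$ with $\lambda\in L^\infty$. Taking $y=\beta$ yields
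$$\langle q,\partial\xi\rangle+\int_0^1\langle\lambda,\beta\rangle\,dt\ge0.$$

Write $q=(q_0,q_1)$, and let $p$ solve the adjoint equation with $p(1)=-q_1$. Since $\langle p,\xi\rangle'=\langle\lambda,B_*\xi\rangle+\langle p,k^f\rangle$, the last inequality becomes
$$\langle q_0-p(0),\xi(0)\rangle\ge\int_0^1\langle(p,-\lambda),k\rangle\,dt.$$
It follows that $p(0)=q_0$. This gives transversality and, after scaling, nontriviality. It also follows that the integral is nonpositive for all $k\in\mathcal C$.

The cone $\mathcal C$ is stable under multiplication by characteristic functions. Hence $(p(t),-\lambda(t))\in C_t^\circ$ a.e., which is the Weierstrass condition. For the same reason, $(p(t),-\lambda(t))$ annihilates $\Gamma_t(e_i\wedge e_j)=M_ja_i-M_ia_j$ for almost every $t\in I$. This is (3.1). □

*Proof of Lemma 3.2.* Let $c_\sigma+\Gamma_t\Omega_\sigma$ be the element of $\mathcal C$ that goes with $\xi_\sigma$. Both $c_\sigma$ and $\Omega_\sigma$ are affine in $\sigma$. We choose loops, an amplitude $\rho$, correcting variations and a period $\tau$, in that order.

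*The loops.* For almost every $t$, all the tensors $\Omega_\sigma(t)$ are attainable. Lemma 2.1(c) provides a family of polygonal loops in $\mathbb R^N$ with error less than $\eta/2$. The same family serves for all nearby values of the finite-dimensional datum $(\Theta_t,\sigma\mapsto\Omega_\sigma(t))$. Hence countably many families suffice, each used on a measurable set of times.

Keep finitely many of these families, and use the zero loop at the remaining times, where its error is bounded. Then approximate the finitely many sets by unions of dyadic intervals. We obtain loops $\gamma=\gamma_\sigma(t,\cdot)$ that are continuous in $\sigma$, are step functions of $t$ on a fixed dyadic partition, and lie in the span of finitely many polygonal loops $\gamma^1,\dots,\gamma^J$. With $\dot\gamma=\partial\gamma/\partial s$, they satisfy for all $\sigma$
$$\int_0^1\Big\{|\mathcal A(\gamma)-\Omega_\sigma(t)|+\int_0^1\big|\Theta_t(\gamma\otimes\dot\gamma-\Omega_\sigma(t))\big|\,ds\Big\}\,dt<\eta.\tag{3.5}$$
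Extend them periodically in $s$.

*The amplitude.* For $y\in\mathbb R^N$ put $h_t(x;y)=\sum_{i,\pm}y_i^\pm h_t^{\pm i}(x)$. At $x=0$ it has value $(a_ty,0)$ and derivative $M_t(y)$. Fix $\rho>0$ so small that $\rho h_t(\cdot\,;\pm\dot\gamma)$ has weight at most $1/4$, and
$$\rho|a_t\dot\gamma|\le\eta,\qquad\rho|M_t(\dot\gamma)\xi_\sigma|\le\eta.\tag{3.6}$$

*The corrections.* For $\nu\in\{-1,0,1\}$ set
$$D:=\nu\rho^{-1}M_*a_t\gamma+\Gamma_t(\gamma\otimes\dot\gamma-\Omega_\sigma).$$
Recall that $P_t-\mathrm{Id}$ has values in $C_t\cap(-C_t)$. Expanding in coordinates and separating positive and negative parts, we can write
$$c_\sigma(t)+P_tD-D=\sum_l\phi_l(\nu,\sigma,s)\,k_l(t).$$
Here the sum is finite and the $k_l$ are summable selections of $C_t$. The $\phi_l$ are nonnegative, bounded, and continuous in $\sigma$ uniformly in $s$. Choose variations $\tilde h^l$ with
$$\sum_l\|\phi_l\|_\infty\int_0^1|\tilde h_t^l(0)-k_l(t)|\,dt\le\eta.\tag{3.7}$$

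*The period and the signs.* Divide $[0,1]$ into dyadic cells of length $\tau$, and put $\epsilon=\rho^2\tau$. From now on $s=t/\tau$. The symbols $O$ and $o$ refer to $\tau\downarrow0$ and are uniform in $\sigma$.

Since $a_t$ is only measurable, the oscillations do not close up exactly in the state space. We balance the resulting errors by choosing a sign on each cell, which leaves $\gamma\otimes\dot\gamma$ unchanged.

Let $\bar a$ be the function obtained by averaging $a$ over each cell, and set $\mu=\tau+\|a-\bar a\|_1^{1/2}=o(1)$. Call a cell *good* if the integral of $|a-\bar a|$ over it is at most $\mu\tau$. The other cells have total length at most $\mu$, and on them we put $\nu(t)=0$. To each good cell attach the vector
$$\Big(\mu^{-1}\!\int a_t\dot\gamma^j(t/\tau)\,dt,\ \int P_tM_*a_t\gamma^j(t/\tau)\,dt\Big)_{j\le J},$$
the integrals being taken over that cell. It is $O(\tau)$, because $\dot\gamma^j$ has mean zero. Let $\nu(t)=\pm1$ be the signs that Lemma 2.4 assigns to these vectors. They do not depend on $\sigma$.

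The coefficients of $\gamma$ with respect to the $\gamma^j$ are bounded and have a fixed number of steps in $t$. Therefore, uniformly in $t$,
$$\int_0^t\nu\,a\dot\gamma=\tau\nu(t)\,\bar a_t\gamma+o(\tau),\qquad\int_0^t\nu\,PM_*a\gamma=O(\tau).\tag{3.8}$$

*An approximate trajectory.* Define
$$y(t):=\epsilon\xi_\sigma(t)+\rho\int_0^t\nu\,a\dot\gamma,\qquad G_t(x):=g_t^*(x)+\rho h_t(x;\nu\dot\gamma)+\epsilon\sum_l\phi_l\,\tilde h_t^l(x).$$
By (3.8) we have $\|y\|_\infty=O(\epsilon)$, $\partial y=\epsilon\,\partial\xi_\sigma+o(\epsilon)$, and
$$y/\epsilon=\xi_\sigma+\nu\rho^{-1}a_t\gamma+o(1)\quad\text{in }L^1.$$
By [H3], [H4] and dominated convergence,
$$G_t(y)=M_*y+\rho\nu\,(a_t\dot\gamma,0)+\rho\nu M_t(\dot\gamma)y+\epsilon\sum_l\phi_l\,\tilde h_t^l(0)+o(\epsilon)\quad\text{in }L^1.$$
Insert the expression for $y/\epsilon$, and use (3.3), (3.6) and (3.7). Since $\nu^2=1$ outside a set of measure $o(1)$, we obtain
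$$\big\|\epsilon^{-1}[G_t(y)-(y',0)]-P_tD\big\|_1\le2\eta+o(1).\tag{3.9}$$

We next estimate $P_tD$. Its first term has zero $\theta$-component by (3.2), and its primitive is $O(\tau)$ by (3.8). In its second term, replace $P_t\Gamma_t$ and $\Omega_\sigma(t)$ by their cell averages, which changes that term by $o(1)$ in $L^1$. Integration over a cell then becomes integration in $s$. So (3.2), (3.5) and $\|P_t\Gamma_t\|\le1$ give
$$\|(P_tD)^\theta\|_1\le\eta+o(1),\qquad\sup_t\Big|\int_0^tPD\Big|\le\eta+o(1).$$
Together with (3.9), this shows that for small $\tau$
$$\|G_t^\theta(y)\|_1\le4\eta\epsilon,\qquad\sup_t\Big|\int_0^t(G^f(y)-y')\Big|\le4\eta\epsilon.\tag{3.10}$$

*Restoring the constraint.* For small $\tau$ the variation $G-g^*$ has weight at most $1/2$, so $G_t$ is $K$-Lipschitz. Moreover, $G_t^\theta(0)=O(\epsilon)$ uniformly in $t$.

The map $\zeta\mapsto H_t^\theta(x,\zeta)-\delta\zeta$ is Lipschitz with constant $2K\sqrt\kappa\,|x|$. For $x$ in a small fixed ball about $0$, the contraction principle therefore gives a unique solution $\zeta_t(x)$ of
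$$G_t^\theta(x)+H_t^\theta(x,\zeta)=0,$$
and $|\zeta_t(x)|\le2|G_t^\theta(x)|/\delta$. Shrinking the ball, we may assume that $\sum_i|\zeta_{t,i}(x)|\le1/2$.

Put $F_t(x)=G_t^f(x)+H_t^f(x,\zeta_t(x))$. By [H6], $(F_t(x),0)\in g_t(x,U_t)$. For a constant $C$ depending only on $K,\delta,\kappa$, the map $F_t$ is $C$-Lipschitz and
$$|F_t(x)-G_t^f(x)|\le C|G_t^\theta(x)|.$$
It is measurable in $t$, and continuous in $\sigma$ uniformly in $(t,x)$.

Let $x_\sigma$ solve $x'=F_t(x)$ with $x(0)=y(0)$. By (3.10) and Gronwall's lemma, $x_\sigma$ exists on $[0,1]$ and $\|x_\sigma-y\|_\infty\le4(C+1)e^C\eta\epsilon$. It depends continuously on $\sigma$. Finally, (3.6) gives $|x_\sigma'|\le\eta+O(\epsilon)$. □

**Remark on two constraints.** The Goh condition can fail when $\kappa=2$. Identify $\mathbb R^2$ with $\mathbb C$. Take the state $(z,y)\in\mathbb C\times\mathbb R$ and the control $(u,w,v)\in\mathbb C\times\mathbb C\times\mathbb R$, with $|u|\le1$ and $|w|\le v\le1$. We minimize $y(1)$ subject to
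$$z'=u,\qquad y'=v-\operatorname{Im}(\bar zu),\qquad\theta=zu-w=0,\qquad z(0)=0,\quad y(0)=0.$$
Every admissible process has $y'\ge|zu|-\operatorname{Im}(\bar zu)\ge0$. The zero process is therefore a global minimizer, and it satisfies [H1]–[H6].

Here $R_t=\{0\}$, the space $V_t$ is the $u$-plane, and $\Theta_t$ is complex multiplication. Since the right endpoint is free, every multiplier has $p_y=-\lambda_0\ne0$. For the directions $1$ and $i$, the left side of (3.1) is $2\lambda_0$. The right side is zero for every value of $\lambda(t)$.

**Remark on flexibility.** The preceding example is an instance of a general converse.

**Theorem 3.3.** *Let $\Theta:V\times V\to W$ be a bilinear map that is not flexible. Then there is a problem (Q) with autonomous polynomial data, affine in the control, with a compact convex control set and a linear subspace $E=T$, which has a global minimizer with the following properties. Hypotheses [H1]–[H6] hold, $\Theta_t$ is isomorphic to $\Theta$ for every $t$, and no triple $(p,\lambda_0,\lambda)$ satisfying the first-order conditions of Theorem 3.1 satisfies (3.1) almost everywhere.*

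*Proof.* We shall choose a linear form $\omega$ on $V\otimes V$, a vector $\bar w\in W$ and a number $c$. Take the state $(z,\alpha,y)\in V\times\mathbb R\times\mathbb R$ and the control $(u,w,v)\in V\times W\times\mathbb R$, with $|u|\le1$ and $|w|\le v\le1$. Minimize $y(1)$ subject to $z(0)=z(1)=0$, $y(0)=0$, and
$$z'=u,\quad\alpha'=0,\quad y'=v-\omega(z\otimes u)-c\alpha,\quad\theta=\Theta(z,u)-\alpha\bar w-w=0.\tag{3.11}$$
Along the zero process, [H1]–[H6] hold, $R_t=\{0\}$, $V_t$ is the $u$-space, and $\Theta_t=\Theta$. This process is a global minimizer provided that
$$\int_0^1|\Theta(\gamma,\gamma')-\alpha\bar w|\,ds\ge\omega(\mathcal A(\gamma))+c\alpha\tag{3.12}$$
for all loops $\gamma$ and all $\alpha\in\mathbb R$.

The first-order conditions give $p_y=-\lambda_0$, $p_z=0$, $|\lambda|\le\lambda_0$, and
$$-p_\alpha'=\lambda_0c+\langle\lambda,\bar w\rangle,\qquad p_\alpha(0)=p_\alpha(1)=0.$$
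Hence $\lambda_0>0$, and we rescale it to one. If (3.1) also holds almost everywhere, then
$$c+\int_0^1\langle\lambda,\bar w\rangle\,dt=0,\qquad\omega(\Omega)=\langle\lambda(t),\Theta\Omega\rangle\ \text{ a.e.}\quad\forall\,\Omega\in\Lambda^2V.\tag{3.13}$$
It remains to arrange that (3.12) holds and (3.13) is impossible.

Suppose first that some $\Omega_0$ with $\Theta\Omega_0=0$ is not attainable. Scaling, reversal and concatenation of loops show that
$$\|\Omega\|_\Theta:=\inf_\gamma\Big\{|\mathcal A(\gamma)-\Omega|+\int_0^1|\Theta(\gamma,\gamma')|\,ds\Big\}$$
is a seminorm on $\Lambda^2V$. It is positive at $\Omega_0$. Choose $\omega$ with $\omega\le\|\cdot\|_\Theta$ on $\Lambda^2V$ and $\omega(\Omega_0)>0$, and take $\bar w=0$, $c=0$. Then (3.12) holds, and (3.13) fails at $\Omega_0$.

Suppose now that every such $\Omega_0$ is attainable. Take an unattainable $\Omega$, and set
$$\omega=0,\qquad\bar w=\Theta\Omega,\qquad c=\inf_\gamma\int_0^1|\Theta(\gamma,\gamma')-\bar w|\,ds.$$
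Then (3.12) holds, by scaling if $\alpha>0$ and trivially otherwise.

We claim that $c>0$. If not, a minimizing sequence $\gamma_k$ has $\Theta\mathcal A(\gamma_k)\to\bar w$. There are then $\Omega_k\in\Lambda^2V$ with $\Theta\Omega_k=\bar w$ and $\Omega_k-\mathcal A(\gamma_k)\to0$, so that $\mathcal E(\Omega_k)\to0$. Since $\Omega-\Omega_k$ is attainable, Lemma 2.1(b) gives $\mathcal E(\Omega)\le\mathcal E(\Omega_k)$. This contradicts the choice of $\Omega$.

Finally, the second relation in (3.13) gives $\langle\lambda,\bar w\rangle=0$ a.e., and the first then gives $c=0$. So (3.13) is impossible. □

**Remark on the common multiplier.** It matters that one function $\lambda$ serves in both the adjoint equation and (3.1). In (3.11) take $V=\mathbb R^2$, $W=\mathbb R$, $\Theta(z,u)=z_1u_2$, $\bar w=1$ and $\omega=c'\Theta$, where $|c|,|c'|\le1$.

With $\lambda_0=1$, the zero process satisfies the first-order conditions for $\lambda=-c$. With the same costate, it satisfies the Weierstrass and Goh conditions for $\lambda=c'$. Neither test excludes it. Theorem 3.1 shows, through (3.13), that it can be a local minimizer only if $c+c'=0$. In that case it is one, since $y'=v-c'w\ge0$.

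**Remark on $V_t$.** The requirement $B_*a\in R_t$ is void when $d(t)=0$. It cannot be omitted in general, even for $\kappa=1$. With $z,u\in\mathbb R^2$, $|u|\le1$ and $|w|\le v\le1$, minimize $y(1)$ subject to
$$z'=u,\qquad y'=v-z_1u_2,\qquad\theta=z_1-w=0,\qquad z(0)=0,\quad y(0)=0.$$
Since $y'\ge|z_1|-z_1u_2\ge0$, the zero process is optimal, and every multiplier has $\lambda_0>0$. The two coordinate directions of $u$ are two-sided and have $b=0$. For this pair, (3.1) would read $\lambda_0=0$. The theorem does not apply to it, because the first direction has $B_*a=1\notin R_t=\{0\}$.
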